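# The cost of locality in scalar field restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian restricted Boltzmann machine (RBM) with all-to-all weights can reproduce a free lattice scalar field with as many hidden as visible nodes, $N_h=N_v$. We ask how much of this survives when each hidden node sees only a cube of side $R$, at most half the lattice extent. For a node-independent mass parameter and any dimension $d\ge2$, we prove that an exact representation requires $N_h\ge(1+\gamma/R)N_v$, with $\gamma>0$ depending only on $d$. The weights need not be translation invariant. For a sufficiently large mass parameter, an explicit construction shows that the order $1/R$ is optimal. A bound of the same form holds for arbitrary hidden potentials and for any odd number of flavours, whereas $2^{d-1}$ flavours can be represented without a surplus.

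## I. Introduction

Generative models built from fields on a graph can be examined with the methods of lattice field theory, and the restricted Boltzmann machine (RBM) [1] is simple enough for questions about its architecture to have exact answers. Aarts, Lucini and Park [2] showed that a Gaussian RBM cuts off the ultraviolet part of the target spectrum if it has too few hidden nodes or too small a mass parameter. With $N_h=N_v$ and a large enough mass parameter, it reproduces a free field exactly. The weight matrix is then a square root of a lattice operator of Laplace type. They gave a triangular and a symmetric root, and noted that rotations of the hidden layer produce infinitely many others, on which further conditions may be imposed. In field theory the first condition to try is locality, which is also built into convolutional RBMs [3].

Local square roots have been studied in several fields. In one dimension they exist by the Fejér–Riesz theorem. In higher dimensions, translation-invariant roots of finite range generally do not [4,5]. For the nearest-neighbour operator this is because its symbol is irreducible, a property studied in depth for Fermi varieties [6]. The long range of the symmetric root is also familiar from staggered fermions [7].

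Less is known without translation invariance. There are fill-in bounds for triangular roots [8], and sparse roots have been sought numerically [9]. The least number of sparse columns in a rectangular root is called the factor width rank [10,11]. The covering bounds for it in Ref. [11] fall below the ordinary rank for a lattice Laplacian once the supports are large. We know of no earlier bound that forces an extensive number of extra columns at every finite range.

Here we prove such a bound, with the optimal dependence on the range. Our main conclusion is that, for $d\ge2$ and a node-independent mass parameter above the target band, the smallest exact RBM of range $R$ has
$$
N_h/N_v=1+\Theta(1/R).
$$
No arrangement of weights beats cutting the lattice into tubes by more than a constant factor in the surplus. The proof uses the classical Plücker bound on the zeros of a Wronskian [12]. The idea of using Wronskians to force subspaces to expand comes from work on subspace designs and dimension expanders [13]. We derive the version that we need.

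Section II gives local exact solutions and states the bound. In Sec. III the surplus of hidden nodes is related to the dimension of a space of functionals on zero modes. Section IV shows that such spaces must grow, and Sec. V completes the proof. Non-Gaussian nodes are treated in Sec. VI, after which we conclude. Appendix A proves the Wronskian inequality and Appendix B treats approximate representations.

## II. Local weights on a bipartite graph

The target consists of $N_f$ identical free fields on a periodic lattice with $L^d$ sites, so that $N_v=N_fL^d$. Its kernel is
$$
K^\phi=m^2+2d-\sum_{i=0}^{d-1}\left(T_i+T_i^{-1}\right),
$$
where $m^2>0$ and the $T_i$ are the unit shifts. We use the RBM of Ref. [2], with the hidden variance absorbed in the weights,
$$
S(\phi,h)=\tfrac12\mu^2\phi^T\phi+\tfrac12h^Th-\phi^TWh .
$$
The visible kernel is $K=\mu^2-WW^T$. Hence the representation is exact if and only if
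$$
WW^T=\sum_{a=1}^{N_h}w_aw_a^T=M,\qquad M\equiv c+\sum_i\left(T_i+T_i^{-1}\right),\tag{1}
$$
with $c=\mu^2-m^2-2d$. For real weights the diagonal of Eq. (1) gives $c>0$.

We say that $W$ has *range* $R$ if each column $w_a$ is supported in some cube of $R^d$ sites, with any flavour content. Throughout, $2\le R\le L/2$.

Suppose first that $\mu^2\ge m^2+4d$, i.e. $c\ge2d$. For even $L$ this is the condition on the mass parameter found in Ref. [2]. Standard devices then give two local solutions.

- **Tubes.** For each flavour, cut directions $1,\ldots,d-1$ into $\lceil L/R\rceil$ intervals of at most $R$ sites. Give each cut link $xy$ the column $e_x+e_y$, where $e_x$ is a unit vector. What remains of $M$ is a direct sum over tubes of operators $A+T_0+T_0^{-1}$, with $A\ge2$ acting on the cross section. Each of these has the square root
$$
A_++A_-T_0,\qquad A_\pm=\tfrac12\left(\sqrt{A+2}\pm\sqrt{A-2}\right),
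$$
since $A_+A_-=1$ and $A_+^2+A_-^2=A$. The range is $R$, and
$$
\frac{N_h}{N_v}=1+\frac{(d-1)\lceil L/R\rceil}{L}\le1+\frac{3(d-1)}{2R}.\tag{2}
$$

- **Doubling.** Let $P_i=A_++A_-T_i$, now with $A=c/d$. In the spirit of the Dirac–Kähler operator [14], set
$$
W_1=P_0,\qquad W_{i+1}=\begin{pmatrix}W_i&P_i\\-P_i^T&W_i^T\end{pmatrix}.
$$
By induction, $W_iW_i^T=W_i^TW_i=\sum_{j<i}P_jP_j^T$. Hence $W_d$ solves Eq. (1) for $N_f=2^{d-1}$, with $R=2$ and $N_h=N_v$.

The following result shows that the surplus in Eq. (2) cannot be removed.

**Lower bound.** *Let $d\ge2$ and let $N_f$ be odd. There is a constant $\gamma=\gamma(d,N_f)>0$ such that every real or complex solution of Eq. (1) with $c\ne0$ and range $2\le R\le L/2$ obeys*
$$
N_h\ge\left(1+\frac{\gamma}{R}\right)N_v.\tag{3}
$$

The condition $c\ne0$ is automatic for an RBM, but it is needed for complex weights. Indeed, take $c=0$ and $L$ even. The columns $(e_x+Me_x)/\sqrt2$ and $i(e_x-Me_x)/\sqrt2$, with $x$ running over the even sites, then solve Eq. (1) with $N_h=N_v$.

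All vector spaces in the proof are complex, and the pairing $w\cdot v=w^Tv$ is bilinear. We call $x_0$ time and write $r=d-1$.

## III. Counting hidden nodes

### A. Enlarging the lattice

Discard zero columns. Lift every other column to a cube in $\mathbb Z^d$ and include all its translates by $L\mathbb Z^d$. The displacements with $|x-y|_\infty<R$ are distinct modulo $L$, so the lifted columns solve Eq. (1) on $\mathbb Z^d$. They then also solve it on any torus whose side is a multiple of $L$, with the same $R$ and $N_h/N_v$. We may therefore take $L$ as large and as divisible as we wish.

### B. Slabs

Divide the time circle into consecutive blocks $I_1,B_1,I_2,B_2,\ldots$, with at least three of each kind and at least $R$ slices in every block. A column meets one block or two adjacent ones. Put it in class $j$ if it meets $I_j$ or is contained in $B_j$.

Let $\mathcal H_j$ be the space of fields $v$ on $I_j$ that obey $Mv=0$ on the interior slices of $I_j$ and are annihilated by every column contained in $I_j$. Let $Z_j^-$ and $Z_j^+$ be the spaces of fields supported on $B_{j-1}$ and $B_j$, respectively, that are annihilated by class $j$.

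Consider a field on $B_{j-1}\cup I_j\cup B_j$ annihilated by class $j$. By Eq. (1), its restriction to $I_j$ lies in $\mathcal H_j$. If the restriction vanishes, the field lies in $Z_j^-\oplus Z_j^+$, since no column meets both $B_{j-1}$ and $B_j$. The number $N_j$ of columns in class $j$ is at least their rank, so
$$
N_j\ge|B_{j-1}|+|I_j|+|B_j|-\dim Z_j^--\dim Z_j^+-\dim\mathcal H_j,\tag{4}
$$
where $|\cdot|$ counts visible nodes.

Next, let $Y$ be the space of fields on the first slice of $I_{j+1}$, and take $0\ne v\in Z_j^+\oplus Y$. Then $Mv$ is a combination of columns of class $j+1$. It therefore vanishes on $I_j$ and is orthogonal to $Z_{j+1}^-$. On the other hand, $Mv$ is nonzero on the slice just before the earliest slice on which $v$ is nonzero, and this slice lies in $I_j\cup B_j$. Hence $v\mapsto(Mv)|_{B_j}$ is injective, which gives
$$
\dim Z_j^++N_fL^r\le|B_j|-\dim Z_{j+1}^- .
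$$
Summing Eq. (4) over $j$, we find
$$
N_h-N_v\ge\sum_j\left(N_fL^r-\dim\mathcal H_j\right).\tag{5}
$$
The equation $Mv=0$ has $2N_fL^r$ independent solutions in a slab. We must show that the columns in a slab of thickness $O(R)$ exclude distinctly more than half of them.

### C. Columns as functionals on zero modes

We now work on $\mathbb Z^d$. A *zero mode* is any solution of $Mv=0$, bounded or not. It is determined by arbitrary data on two consecutive slices.

Identify finitely supported one-flavour vectors with Laurent polynomials, via $e_x\leftrightarrow z^x$. Their pairing with zero modes depends only on their class in
$$
\mathcal Q=\mathbb C[z_0^{\pm1},\ldots,z_r^{\pm1}]\Big/\Big(c+\sum_i(z_i+z_i^{-1})\Big).
$$
The monomials on any two consecutive slices form a basis of $\mathcal Q$. Moving this pair of slices by $t$ steps widens the spatial support of an element by at most $|t|$ on each side.

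The *cell* of side $\ell$ at $x$ is
$$
\mathcal C_x(\ell)=\operatorname{span}\{z^{x+y}:\ y_0\in\{0,1\},\ 0\le y_1,\ldots,y_r<\ell\}\subset\mathcal Q .
$$
It has dimension $2\ell^r$. The *filling* of a subspace of a cell is its dimension divided by $2\ell^r$.

Take $\ell>10R$. Let $\mathcal E_x$ be the span of the classes of those columns that lie within time distance $2R$ of $x_0$ and whose class lies in $\mathcal C_x(\ell)^{N_f}$. We claim that
$$
\dim\mathcal E_x\ge N_f(\ell-10R)^r.\tag{6}
$$

To see this, set $x=0$ and consider the zero modes whose data at times $0,1$ are supported in $[5R,\ell-5R)^r$. Let $\chi$ be the projector on times $\le0$. These modes form a space of dimension $2N_f(\ell-10R)^r$, which carries the nondegenerate form
$$
v\cdot M\chi v'=\sum_{\mathbf y}\left[v(1,\mathbf y)\cdot v'(0,\mathbf y)-v(0,\mathbf y)\cdot v'(1,\mathbf y)\right].
$$

Suppose that $v$ and $v'$ are annihilated by all columns meeting the time interval $[-R,R]$. On this interval, only columns that meet both times $\le0$ and times $\ge1$ contribute to
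$$
M\chi v'=\sum_aw_a\,(w_a\cdot\chi v').
$$
These columns and $M\chi v'$ all vanish outside the interval. Thus $M\chi v'$ is a finite combination of them, and $v\cdot M\chi v'=0$. The annihilated subspace is therefore isotropic, and the columns have rank at least $N_f(\ell-10R)^r$ on our space of zero modes.

Finally, these columns lie within time distance $2R$ of zero. One that pairs nontrivially with our zero modes lies within spatial distance $3R$ of the inner cube, and its class lies within $5R$. This proves Eq. (6).

## IV. Spreading of local subspaces

Equation (6) supplies almost half of all functionals in every large cell. We now show that any positive filling, present at every time and place, adds up to almost complete filling.

A *family* of side $\ell$ and filling $\beta$ is a choice of subspaces $E_x\subset\mathcal C_x(\ell)$, $x\in\mathbb Z^d$, each of filling at least $\beta$. No relation between different $E_x$ is assumed.

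**Property $\mathsf P_d$.** *For all $0<\beta,\beta'<1$ there is an integer $C=C(d,\beta,\beta')$ such that, for every $c\ne0$, every family of side $\ell$ and filling $\beta$, and every integer $\lambda\ge C\ell$,*
$$
\dim\sum_{|x_0|\le C\ell,\ \ 0\le x_1,\ldots,x_r<\lambda}E_x\ \ge\ 2\beta'\lambda^r.\tag{7}
$$

We prove $\mathsf P_d$ for all $d\ge2$, by induction on $d$.

### A. Four valuations

Let $F=\mathbb C(z_2,\ldots,z_r)$ and $b=c+\sum_{i\ge2}(z_i+z_i^{-1})\ne0$. For $d=2$ this means $F=\mathbb C$ and $b=c$. Allowing coefficients in $F$ embeds $\mathcal Q$ in a ring $\mathcal Q_F$, obtained from $F[z_1^{\pm1}]$ by adjoining a root of
$$
z_0^2+(b+z_1+z_1^{-1})z_0+1=0 .
$$
A root in $F(z_1)$ would be a unit of $F[z_1^{\pm1}]$, hence a monomial, which is impossible for $b\ne0$. Thus $\mathcal Q_F$ is a domain.

In each of the Laurent series fields $F((z_1))$ and $F((z_1^{-1}))$, the equation has one root of order $1$ and one of order $-1$. Taking orders in these four expansions defines valuations $\nu_{\sigma\sigma'}$, with $\sigma,\sigma'=\pm$. They are trivial on $F$ and satisfy
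$$
\nu_{\sigma\sigma'}(z^x)=\sigma x_0+\sigma'x_1 .
$$
The norm of $0\ne f\in\mathcal Q_F$ is a nonzero Laurent polynomial in $z_1$. Its lowest exponent is $\nu_{++}(f)+\nu_{-+}(f)$ and its highest is $-\nu_{+-}(f)-\nu_{--}(f)$. Hence
$$
\sum_{\sigma,\sigma'}\nu_{\sigma\sigma'}(f)\le0.\tag{8}
$$

Introduce $u=z_1/z_0$ and $\tau=1+u$. The defining relation becomes $\tau(z_0+z_1^{-1})=-b$. Therefore $\tau$ is a unit of $\mathcal Q_F$, and
$$
z_0^2+\frac b\tau z_0+\frac1u=0.\tag{9}
$$
We also read off $\nu_{-+}(u)=2$, $\nu_{+-}(u)=-2$ and $\nu_{++}(\tau)=\nu_{--}(\tau)=1$. By Eq. (9), every element can be written as
$$
f=f_0(u)+f_1(u)z_0,\qquad f_0,f_1\in F[u^{\pm1},\tau^{-1}].
$$
This form is unique, because $\nu_{-+}(z_0)$ is odd.

We regard $f$ as the vector-valued rational function $(f_0,f_1)$ of $u$. Its only possible poles are at $0$, $-1$ and $\infty$, and
$$
\operatorname{ord}_0f\ge\tfrac12\nu_{-+}(f),\qquad
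\deg f\le\tfrac12\left[1-\nu_{+-}(f)\right],\qquad
\operatorname{ord}_{-1}f\ge\min\{\nu_{++}(f),\nu_{--}(f)\}.\tag{10}
$$
The first two bounds hold because the valuations of $f_0$ and $f_1z_0$ have different parity, so these terms cannot cancel. For the third, write the expansions that define $\nu_{++}$ and $\nu_{--}$ as series in $\tau$,
$$
f^\pm=f_0+f_1X_\pm(\tau),\qquad\operatorname{ord}X_\pm=\pm1,
$$
and solve for $f_1=(f^+-f^-)/(X_+-X_-)$ and $f_0=f^+-f_1X_+$.

For a finite-dimensional complex space $U$ of such functions, let $J_k(U)$ be the rank of the map that sends $f\in U$ to its first $k$ Taylor coefficients at a generic point $u=\zeta\in\mathbb C$. The kernel of this map is $U\cap(u-\zeta)^k\mathcal Q_F$. Thus $J_k$ is unchanged when $U$ is multiplied by a unit, and it cannot decrease when $U$ is enlarged.

We need two facts, both proved in Appendix A. First, the increments $J_{j+1}-J_j$ are nonincreasing in $j$. Second, suppose that $U$ consists of polynomials of degree at most $n$, and define
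$$
\omega_e=\sum_{j=1}^n\dim\{f\in U:\operatorname{ord}_ef\ge j\}\quad(e=0,-1),\qquad
\omega_\infty=\sum_{j=1}^n\dim\{f\in U:\deg f\le n-j\}.
$$
Then, for $1\le k\le n$,
$$
\omega_0+\omega_{-1}+\omega_\infty\le\tfrac12(3n+k+1)\dim U-\tfrac12(n+1)J_k(U).\tag{11}
$$

### B. A dimension inequality

Let $n=2p\ge\ell$ with $p$ even, and let $\mathcal S\subset\mathcal Q$ have finite dimension $s$. Assume that, for each $|t|\le n$, $\mathcal S$ contains at least $s_0$ independent elements, each lying in a cell of side $\ell$ at time $t$. Define
$$
\mathcal S_{t,\xi}=\{f\in\mathcal S:\ \nu_{\sigma\sigma'}(f)\ge\sigma t+\sigma'\xi-p\ \text{ for all }\sigma,\sigma'\}.
$$
This space contains every element of $\mathcal S$ built from monomials with $|x_0-t|+|x_1-\xi|\le p$. Each of the $s_0$ elements at time $t$ is of this form for at least $n-\ell$ values of $\xi$. Hence
$$
\sum_{\xi\in\mathbb Z}\dim\mathcal S_{t,\xi}\ge(n-\ell)s_0.\tag{12}
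$$

For a bound in the other direction, take four integers $l_{\sigma\sigma'}$ with sum $-D\le0$. Let $\mathcal X_\xi\subset\mathcal S$ be defined by $\nu_{\sigma\sigma'}\ge l_{\sigma\sigma'}+\sigma'\xi$. A nonzero element of $\mathcal X_\xi\cap\sum_{\xi'>\xi+D/2}\mathcal X_{\xi'}$ would violate Eq. (8). The spaces $\mathcal X_\xi$ spaced by $\lfloor D/2\rfloor+1$ therefore form a direct sum, and
$$
\sum_\xi\dim\mathcal X_\xi\le(D/2+1)s.\tag{13}
$$
In particular, $\sum_\xi\dim\mathcal S_{0,\xi}\le(n+1)s$.

By Eq. (10), multiplication by $z_1^{-\xi}u^{p/2}\tau^p$ maps $\mathcal S_{0,\xi}$ to a space $U_\xi$ of polynomials of degree at most $n$. For $1\le j\le n$ and $i=\lceil j/2\rceil$, consider the following three subspaces of $\mathcal S_{0,\xi}$:
$$
\mathcal S_{0,\xi}\cap\mathcal S_{-j,\xi+j},\qquad
\mathcal S_{i,\xi+i}\cap\mathcal S_{-i,\xi-i},\qquad
\mathcal S_{0,\xi}\cap\mathcal S_{j,\xi-j}.
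$$
Again by Eq. (10), their images in $U_\xi$ obey $\operatorname{ord}_0\ge j$, $\operatorname{ord}_{-1}\ge j$ and $\deg\le n-j$, respectively.

In each case, the sum of the two intersected spaces lies in a space $\mathcal X_\xi$ with $D\le2n+2j+2$. By Eqs. (12) and (13), the dimension of each intersection, summed over $\xi$, is at least $2(n-\ell)s_0-(n+j+2)s$. Summing over $j$ gives
$$
\sum_\xi(\omega_0+\omega_{-1}+\omega_\infty)(U_\xi)\ge6n(n-\ell)s_0-\tfrac32n(3n+5)s .
$$
We insert this in Eq. (11), summed over $\xi$, and divide by $(n+1)/2$. Using $n(3n+5)\le(n+1)(3n+2)$ and $n(n-\ell)\ge(n+1)(n-\ell-1)$, we obtain
$$
(12n+k+7)\,s\ \ge\ 12(n-\ell-1)\,s_0+\sum_\xi J_k(\mathcal S_{0,\xi}),\qquad1\le k\le n.\tag{14}
$$

This forces $s$ to exceed $s_0$ whenever $J_k$ is close to its largest possible value. The input we need is the following.

**Property $\mathsf J_d$.** *For all $0<\beta,\epsilon<1$ there is an integer $C_1=C_1(d,\beta,\epsilon)$ such that the following holds for every $c\ne0$, every family of side $\ell$ and filling $\beta$, and all integers $k\ge\ell$ and $\lambda\ge C_1k$. If $U$ is the sum of the $E_x$ with $|x_0|,|x_1|\le C_1k$ and $0\le x_2,\ldots,x_r<\lambda$, then*
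$$
J_k(U)\ge2k(1-\epsilon)\lambda^{r-1}.
$$

The next three subsections prove $\mathsf J_2$, then $\mathsf P_{d-1}\Rightarrow\mathsf J_d$ for $d\ge3$, and finally $\mathsf J_d\Rightarrow\mathsf P_d$. We will use *blocking*: if $H$ is a multiple of $\ell$, direct sums over the small cells that tile $\mathcal C_x(H)$ give a family $\bar E_x$ of side $H$ and filling $\beta$.

### C. Two dimensions

Block to a side $H$ with $k/\beta\le H\le2k/\beta$, and choose $k$-dimensional subspaces $U_\pm\subset\bar E_{(\pm2H,0)}$. They lie in $U$ if $C_1\ge4/\beta$.

On any cell of side $H$ we have $\nu_{+-}+\nu_{-+}\ge-H$. By Eq. (8), its nonzero elements obey $\nu_{++}+\nu_{--}\le H$. Now $\nu_{++}\ge H$ on $U_+$ and $\nu_{--}\ge H$ on $U_-$. For nonzero elements it follows that
$$
\nu_{--}<\nu_{++}\ \text{ on }U_+,\qquad\nu_{++}<\nu_{--}\ \text{ on }U_- .
$$

By Gaussian elimination, choose a basis of $U_+$ with distinct values of $\nu_{--}$ and a basis of $U_-$ with distinct values of $\nu_{++}$. Form the $2k\times2k$ matrix with one column for each basis element $f$, and with entries $(\tau\partial_\tau)^jf^\pm$, $0\le j<k$. Divide each column by $\tau^\nu$, where $\nu$ is the smaller of its two valuations, and set $\tau=0$. Up to ordering and nonzero column factors, the result is block diagonal, with two Vandermonde blocks in the distinct integers $\nu$. The matrix is therefore nonsingular.

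Its rows are combinations, over $\mathbb C((\tau))$, of the rows $\partial_u^jf_0$ and $\partial_u^jf_1$ with $j<k$. These rows hence have rank $2k$ at generic $u$. We conclude that $J_k(U)=2k$, which proves $\mathsf J_2$.

### D. Higher dimensions

Let $d\ge3$ and assume $\mathsf P_{d-1}$. The idea is that fixing $u$ removes one lattice direction.

Put $\tilde\beta=\beta/(4\cdot3^{r-1})$ and block to an even side $H$ with $k/\tilde\beta\le H\le3k/\tilde\beta$. For $y\in\mathbb Z^d$ with $y_1=0$, let $U_y=z^{-y}\bar E_y\subset\mathcal C_0(H)$. By Eq. (10), $u^{H/2}\tau^HU_y$ consists of polynomials of degree at most $2H$.

The reduction of $z_0^{x_0}z_1^{x_1}=u^{x_1}z_0^{x_0+x_1}$ with Eq. (9) introduces at most $H$ powers of $b$. The functions in $U_y$ therefore take values in the space $\mathcal V$ of pairs of Laurent polynomials in $z_2,\ldots,z_r$ with exponents in $[-H,2H)$. Its dimension is $2(3H)^{r-1}$.

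For generic $\zeta$, let $G_{y,j}(\zeta)\subset\mathcal V$ be the space of $j$th Taylor coefficients of those elements of $U_y$ that vanish to order at least $j$ at $\zeta$. Its dimension $g_j=J_{j+1}(U_y)-J_j(U_y)$ is nonincreasing in $j$ and vanishes for $j>2H$. Hence
$$
2\beta H^r\le\sum_jg_j\le k\dim\mathcal V+2Hg_k\le\tfrac12\beta H^r+2Hg_k .
$$
It follows that $g_j\ge\frac12\beta H^{r-1}=\tilde\beta\dim\mathcal V$ for all $j\le k$.

Let $C'$ be the constant in $\mathsf P_{d-1}$ for the pair $(\tilde\beta,1-\epsilon/2)$. Restrict $y$ to $|y_0|\le3C'H$ and $0\le y_2,\ldots,y_r<\lambda-H$. If $C_1$ is large enough, all these $\bar E_y$ lie in $U$, and $\lambda-H\ge3C'H$. Filtering $U$ by the order of vanishing at $\zeta$ gives
$$
J_k(U)\ge\sum_{j<k}\dim\sum_yz^yG_{y,j}(\zeta).\tag{15}
$$
Here the products are taken in the ring with $u=\zeta$, whose defining relation is
$$
b+(1+\zeta)z_0+(1+\zeta^{-1})z_0^{-1}=0 .
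$$

Now let $\zeta\to e^{2\pi i/3}$ through generic values. Along a subsequence, the finitely many spaces $G_{y,j}(\zeta)$ converge in the Grassmannians of $\mathcal V$. Multiplication by $z^y$ depends continuously on $\zeta$, and the dimension of a sum of subspaces can only drop in a limit. Equation (15) therefore holds for the limiting spaces too.

At the limit point, $(1+\zeta)(1+\zeta^{-1})=1$. After rescaling $z_0$, the ring is thus the ring $\mathcal Q$ of the $(d-1)$-dimensional lattice, with the same $c$. The spaces $z^y\mathcal V$ are its cells of side $3H$, up to a common translation. Applying $\mathsf P_{d-1}$ for each $j$ yields
$$
J_k(U)\ge2k(1-\epsilon/2)(\lambda-H)^{r-1}.
$$
Since $H\le3k/\tilde\beta$, this gives $\mathsf J_d$ for large enough $C_1$.

### E. Iteration

Assume $\mathsf J_d$ and fix $0<\beta_0<\beta_1<1$. Set
$$
\epsilon=\tfrac14(1-\beta_1),\qquad C_1=C_1(d,\beta_0,\epsilon),\qquad k=\lceil31/\epsilon\rceil\,\ell,\qquad n=4(C_1+1)k .
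$$
Take a family of side $\ell$ and filling $\beta\in[\beta_0,\beta_1]$, and let $\lambda\ge2C_1k/\epsilon$. Let $\mathcal S$ be the sum of the $E_x$ with $|x_0|\le n$ and $0\le x_1,\ldots,x_r<\lambda$.

Disjoint cells at a fixed time are independent, so we may take $s_0=2\beta\lambda^r$. For $C_1k\le\xi<\lambda-C_1k$, the space $\mathcal S_{0,\xi}$ contains the sum appearing in $\mathsf J_d$, centred at $x_1=\xi$. Hence $\sum_\xi J_k(\mathcal S_{0,\xi})\ge2k(1-2\epsilon)\lambda^r$, and Eq. (14) gives
$$
\frac{s}{2\lambda^r}\ge\beta+\frac{k(1-2\epsilon-\beta)-(12\ell+19)\beta}{12n+k+7}\ge\beta+\eta,\qquad
\eta=\frac{\epsilon}{48C_1+56}.\tag{16}
$$
This proves Eq. (7) for the pairs $(\beta,\beta+\eta)$, with the same $\eta$ for all $\beta\in[\beta_0,\beta_1]$.

Suppose now that Eq. (7) holds for a pair $(\beta_0,\beta)$ with $\beta_0+\eta\le\beta\le\beta_1$, with constant $C$. Apply it at every position, with $\lambda=\lambda_0$ a large fixed multiple of $\ell$. The resulting sums lie in cells of side $\lambda_0+(2C+1)\ell$. For $\lambda_0/\ell$ large enough, they form a family of filling $\beta-\eta/4$.

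We apply Eq. (16) to this new family. For a larger $C$, the sum in Eq. (7) then has dimension at least
$$
2(\beta+3\eta/4)(\lambda-\lambda_0)^r\ge2(\beta+\eta/2)\lambda^r .
$$
Starting from $\beta=\beta_0+\eta$, we reach $\beta_1$ in finitely many steps. None of the constants depends on $\ell$, on $c$ or on the family. This proves $\mathsf P_d$ and completes the induction.

## V. The surplus of hidden nodes

We can now prove Eq. (3). Write $N_f=2q-1$ and take $\ell=20rN_fR$. By Eq. (6) and Bernoulli's inequality,
$$
\dim\mathcal E_x\ge\left(N_f-\tfrac12\right)\ell^r=\left(q-\tfrac34\right)2\ell^r .
$$

Choose a generic basis of flavour space. One basis serves for all $x$, since the $\mathcal E_x$ are periodic. The rank $\rho_i$ of the projection of $\mathcal E_x$ onto $i$ flavour components is then independent of which components are chosen. Submodularity of the rank gives $\rho_{i+1}+\rho_{i-1}\le2\rho_i$.

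Let $E_x^{(i)}\subset\mathcal C_x(\ell)$ consist of the $i$th components of those elements of $\mathcal E_x$ whose first $i-1$ components vanish. The dimensions $\rho_i-\rho_{i-1}$ of these spaces are nonincreasing in $i$. Each filling is at most one, so the last $q$ fillings add up to at least $1/4$. Hence $E^{(1)},\ldots,E^{(q)}$ are all families of filling $1/(4q)$. Oddness of $N_f$ enters here, as $q$ is more than half of the flavours.

Apply $\mathsf P_d$ to each of these families, with $\beta'=1-1/(8q)$, around any time $t$. We find
$$
\dim\sum_{|x_0-t|\le C\ell,\ \ 0\le x_1,\ldots,x_r<\lambda}\mathcal E_x\ \ge\ 2q\beta'\lambda^r=\left(N_f+\tfrac34\right)\lambda^r,
$$
with $C=C(d,N_f)$.

Put $\Delta=(2C+1)\ell$, let $L$ be a large multiple of $\Delta$, and take $\lambda=L-\Delta$. The classes just counted fit in one cell of side $L$ at time $t$. They therefore remain independent as functionals on spatially periodic zero modes. They are spanned by columns within time distance $C\ell+2R$ of $t$, which fit in a slab of $\Delta-R$ slices.

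We use such slabs as the $I_j$ in Sec. III B, with $R$ slices in each $B_j$. For large $L$,
$$
\dim\mathcal H_j\le2N_fL^r-\left(N_f+\tfrac34\right)(L-\Delta)^r\le\left(N_f-\tfrac12\right)L^r .
$$
There are $L/\Delta$ slabs, so Eq. (5) gives $N_h-N_v\ge L^d/(2\Delta)$. This is Eq. (3), with
$$
\gamma=\frac{1}{40(d-1)N_f^2(2C+1)} .
$$

## VI. Interactions

Reference [2] proposes two extensions of the Gaussian model, namely local potentials on the nodes and discrete hidden variables. Neither avoids the bound, provided the visible potential $V$ is twice continuously differentiable and the same on every node.

Give each hidden node an arbitrary positive measure $\pi_a$ on $\mathbb R$, continuous or discrete. The visible action is
$$
S(\phi)=\sum_iV(\phi_i)-\sum_a\Gamma_a(w_a\cdot\phi),\qquad\Gamma_a(\psi)=\ln\int d\pi_a(h)\,e^{h\psi}.
$$
Suppose that it equals $\frac12\phi^TK^\phi\phi$ up to a constant. Each $\Gamma_a$ with $w_a\ne0$ is then finite, hence smooth and convex. Taking second derivatives at $\phi=0$ gives
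$$
V''(0)-K^\phi=\sum_a\Gamma_a''(0)\,w_aw_a^T .
$$
The columns $\sqrt{\Gamma_a''(0)}\,w_a$ thus form a real solution of Eq. (1) with $\mu^2=V''(0)$ and the same range. Equation (3) applies unchanged.

## VII. Conclusion

We have determined how far the exact solutions of the scalar field RBM can be localised. For $d\ge2$, odd $N_f$, a node-independent $\mu^2\ge m^2+4d$ and $2\le R\le L/2$, the smallest exact machine obeys
$$
1+\frac{\gamma}{R}\le\frac{N_h}{N_v}\le1+\frac{3(d-1)}{2R}.
$$
The surplus vanishes in one dimension, and whenever $2^{d-1}$ divides $N_f$. In two dimensions it is therefore present exactly when $N_f$ is odd. The choice between nonlocal weights, extra nodes and extra flavours recalls fermion doubling [15], although no symmetry is assumed here.

Since complex weights are allowed, Eq. (3) also applies to $K^\phi$ itself, by taking $c=-m^2-2d$ and $W\to iW$. For one flavour in $d\ge2$, writing the free action as a sum of squares of linear forms of range $R$ takes at least $1+\gamma/R$ squares per site.

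The sharp order $1/R$ concerns exact representation. Appendix B shows that a Gaussian RBM with at most half the surplus in Eq. (3) has an extensive Kullback–Leibler divergence. Its density can nevertheless be exponentially small in $R$: for $c>2d$ one may take $N_h=N_v$ and approximate $\sqrt M$ by a polynomial in $M$. Our constant $\gamma$ is small and has not been optimised. We also leave open node-dependent mass parameters and the remaining even values of $N_f$ for $d\ge3$.

## Appendix A: Details of the Wronskian inequality

Let $U$ be a complex space of vector-valued polynomials of degree at most $n$, with $\dim U=N$. Their coefficients span a finite-dimensional complex space, so a basis of $U$ can be written as the columns of a polynomial matrix $\Phi(u)$. The rational functions of Sec. IV reduce to this case after clearing denominators.

Let $\mathcal R_j$ be the $\mathbb C(u)$-span of the rows of $\Phi,\Phi',\ldots,\Phi^{(j-1)}$, so that $J_j=\dim\mathcal R_j$. By the Leibniz rule, differentiation induces a linear surjection
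$$
\mathcal R_j/\mathcal R_{j-1}\to\mathcal R_{j+1}/\mathcal R_j .
$$
The increments of $J_j$ are therefore nonincreasing. Equivalently, $D_j=N-J_j$ is convex, with $D_0=N$ and $D_{n+1}=0$.

For each $j$, select $J_{j+1}-J_j$ rows of $\Phi^{(j)}$ that are independent modulo $\mathcal R_j$. Together they form a square matrix whose determinant $\mathcal W(u)$ is a nonzero polynomial. The total number of derivatives in it is
$$
\omega=\sum_jj(D_j-D_{j+1})=\sum_{j=1}^nD_j .
$$

A change of basis of $U$ multiplies $\mathcal W$ by a nonzero constant. In a basis adapted to the order of vanishing at $e=0$ or $e=-1$, the orders of the basis elements add up to $\omega_e$. In a basis adapted to the degree, the degrees add up to $nN-\omega_\infty$. Expanding the determinant in each basis gives
$$
\operatorname{ord}_e\mathcal W\ge\omega_e-\omega,\qquad\deg\mathcal W\le nN-\omega_\infty-\omega .
$$
The number of zeros cannot exceed the degree, so $\omega_0+\omega_{-1}+\omega_\infty\le nN+\omega$.

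Finally, $D_j$ lies below its chords on $[0,k]$ and $[k,n+1]$. Hence
$$
\omega\le\tfrac12k(D_0+D_k)+\tfrac12(n+1-k)D_k=\tfrac12(n+1+k)N-\tfrac12(n+1)J_k ,
$$
which proves Eq. (11).

## Appendix B: Kullback–Leibler divergence

Fix $d\ge2$, odd $N_f$, $R\ge2$, $m^2>0$ and $\mu^2\ge m^2+4d$. We show that there is a $\delta>0$, depending on these parameters, such that
$$
KL(p_{\rm target}\|p_{\rm model})\ge\delta N_v
$$
for all large $L$ and every normalisable Gaussian RBM of range $R$ with $N_h\le[1+\gamma/(2R)]N_v$.

The eigenvalues $\theta_i$ of $(K^\phi)^{-1/2}K(K^\phi)^{-1/2}$ lie in $(0,\mu^2/m^2]$, and $\|K^\phi\|\le\mu^2$. Taylor's theorem then gives, in terms of the Frobenius norm,
$$
KL=\tfrac12\sum_i(\theta_i-1-\ln\theta_i)\ge\frac{m^4}{4\mu^4}\sum_i(\theta_i-1)^2\ge\frac{m^4}{4\mu^8}\,\|WW^T-M\|_F^2.\tag{B1}
$$

Choose $L_0>\max(2R,8dR/\gamma)$ so large that
$$
\left(1+\frac{\gamma}{2R}\right)(L_0+R)^d\le\left(1+\frac{5\gamma}{8R}\right)L_0^d .
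$$
Let $M_0$ be the restriction of $M$ to an open box of side $L_0$, and put $N_*=[1+3\gamma/(4R)]N_fL_0^d$. Let $\delta_0$ be the infimum of $\|XX^T-M_0\|_F^2$ over real matrices $X$ of range $R$ with at most $N_*$ columns. It is attained, since the allowed set is closed and the function diverges as $\|X\|_F\to\infty$.

Suppose that $\delta_0=0$. We could then close the box into a torus by adding the columns $(e_x+e_y)/\sqrt2$ and $i(e_x-e_y)/\sqrt2$ for each of the $dN_fL_0^{d-1}$ missing links. The result would be a complex solution of Eq. (1) that violates Eq. (3). Hence $\delta_0>0$.

For $L\ge L_0+R$, consider all $L^d$ positions of the box in the torus. Each column meets at most $(L_0+R)^d$ of these boxes, so on average a box meets at most $[1+5\gamma/(8R)]N_fL_0^d$ columns. By Markov's inequality, a fraction of at least $\gamma/(8R+6\gamma)$ of the boxes meet no more than $N_*$ columns.

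On each such box, the restriction of $WW^T-M$ has squared norm at least $\delta_0$. A matrix element belongs to at most $L_0^d$ boxes, and therefore
$$
\|WW^T-M\|_F^2\ge\frac{\gamma\,\delta_0}{(8R+6\gamma)L_0^d}\,L^d .
$$
Together with Eq. (B1), this proves the claim.
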